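# An Elementary Proof That Hidden Markov Models Are Hard to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terwijn's theorem states that, if factoring Blum integers is hard, hidden Markov models cannot be pac-learned in polynomial time from their own output. We prove it by a single reduction from 3-colourability. The proof uses no result from cryptography or learning theory, and its only probabilistic tool is the union bound. It needs only the weaker assumption NP ≠ RP, and it applies already to models with $n^2$ states that generate binary words of length $n$.

**Keywords.** Hidden Markov models, pac-learning, graph colouring.

## 1 Introduction

Fitting a hidden Markov model (HMM) with a prescribed number of states to observed sequences is a standard task in speech processing and in biology. Terwijn [14] formalized it as the *HMM Learning Problem*. The learner sees words of length $n$ produced by an unknown HMM with $p(n)$ states. It must return an HMM with $p(n)$ states that generates approximately the same set of words. The exact definition is recalled in Section 3.

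**Theorem 1.** (Terwijn [14, Theorem 3]) *If factoring Blum integers is hard, then for some polynomial $p$ the HMM Learning Problem has no randomized polynomial time algorithm.*

The argument in [14] starts from the premise that acyclic finite automata are unpredictable under the uniform distribution. It passes to positive examples by a Chernoff bound, and from automata to HMMs by counting paths. Most of the work lies in the premise, which is attributed to Kharitonov's cryptographic lower bounds [8] combined with the reductions of Pitt and Warmuth [12].

Apart from its length, there is a further reason to avoid this route. The reduction to automata replaces an input $w$ by $ww\cdots w$, so it does not preserve the uniform distribution. Daniely and Vardi [3] describe the uniform case as open before their work, which settles it under a different assumption.

We know of no other proof of Theorem 1. The hardness results of Kearns et al. [7] and of Mossel and Roch [10] assume that noisy parities are hard to learn. The NP-hardness results of Abe and Warmuth [1] and of Kiefer and Wachter [9] use growing alphabets. They also concern other tasks: approximating an arbitrary source, and minimizing a given automaton.

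We prove Theorem 1 from one outside fact, the NP-completeness of graph 3-colourability [4]. The model outputs a vertex, then a long run of random bits, and then a related vertex. If it knows a colouring, it need only remember a colour during the run. Conversely, the states that an accurate hypothesis uses at any one moment of the run form a colouring.

Several ingredients are borrowed. The set system in Lemma 1 is the one Shitov [13] used for nonnegative rank, and a similar construction goes back to Jiang and Ravikumar [6]. We prove what we need about it. Lemma 3 is a randomized form of the fooling set argument for nondeterministic automata [2,5]. Reducing colouring to learning with hypotheses of restricted size goes back to Pitt and Valiant [11]. What we add is the run of random bits and its analysis, which turn these ideas into a lower bound for binary HMMs under their own distribution.

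## 2 Hidden Markov Models and Graphs

Throughout, $\Sigma=\{0,1\}$. We follow the conventions of [14].

**Definition 1.** An HMM $M$ has a finite set of states and a distribution for the initial state. Each state has a distribution on $\Sigma$ for the symbol it outputs and, unless it is final, a distribution for the next state. The *likelihood* $\mathcal D_M(w)$ is the probability that the first $|w|$ outputs spell $w$. When the length $n$ is fixed, we identify $M$ with the set $\{w\in\Sigma^n:\mathcal D_M(w)>0\}$.

A *path for* $w$ is a sequence of $|w|$ states that $M$, with positive probability, follows while outputting $w$. If one exists, it can be found in polynomial time by searching the graph of pairs (state, position). Paths can be joined at a common state. That is, suppose paths for $\alpha\beta$ and $\alpha'\beta'$ output the last symbols of $\alpha$ and $\alpha'$ from the same state. Then $\alpha\beta'$ has a path, and so do its prefixes.

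We need one lemma about graphs. Write $\chi(G)$ for the chromatic number of $G=(V,E)$. For every ordered pair $e=(v,w)$ of distinct nonadjacent vertices, take four new points $e_0,e_1,e_2,e_3$. Let $m$ be the number of new points, and let $X$ consist of $V$ and the new points. To each $x\in X$ assign a set $S_x$ containing $x$, as follows:

$$S_{e_0}=\{e_0,e_1,w\},\quad S_{e_1}=\{e_1,e_2\},\quad S_{e_2}=\{e_2,e_3\},\quad S_{e_3}=\{e_3,e_0\},$$

$$S_v=\{v\}\cup\bigcup_{e=(v,w)}\{w,e_0,e_1,e_2,e_3\}.$$

**Lemma 1.**

(a) *There are $m+\chi(G)$ subsets of $X$, called blocks, such that every $S_x$ is a disjoint union of blocks.*

(b) *If $x\ne y$, $y\in S_x$ and $x\in S_y$, then $x$ and $y$ are nonadjacent vertices of $G$.*

*Proof.* (a) Take the $m$ sets $S_{e_i}$ and the classes of an optimal colouring. To partition $S_v$, start with the colour class $C$ of $v$. For each $e=(v,w)$, add $S_{e_1}$ and $S_{e_3}$ if $w\in C$, and add $S_{e_0}$ and $S_{e_2}$ otherwise.

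(b) Let $e=(v,w)$. The only possible elements of $S_{e_i}$ other than $e_i$ are $e_{i+1}$ (indices modulo 4) and $w$. Neither $S_{e_{i+1}}$ nor $S_w$ contains $e_i$. So neither $x$ nor $y$ is a new point, and then $y\in S_x$ says that they are nonadjacent. □

## 3 Hardness of Learning Hidden Markov Models

Let $\mathcal U$ be the uniform distribution on $\Sigma^n$, and fix a polynomial $p$.

**HMM Learning Problem** [14]. The target is an unknown HMM $M$ with $p(n)$ states, all of whose runs have length $n$. The learner receives $n$, parameters $0<\varepsilon,\delta<1/2$, and independent samples from $\mathcal D_M$. It must output an HMM $H$ with $p(n)$ states such that, with probability at least $1-\delta$,

$$\mathrm{error}(H)=\Pr_{\mathcal D_M}[M\setminus H]+\Pr_{\mathcal U}[H\setminus M]<\varepsilon.$$

Polynomial time means polynomial in $n$, $1/\varepsilon$, $1/\delta$ and the description size of $M$. All our targets have descriptions of size polynomial in $n$. We allow $H$ to have cycles, and to have fewer than $p(n)$ states.

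If each word of $M$ has likelihood at least $2^{-n}$, then each word of the symmetric difference $H\triangle M$ contributes at least $2^{-n}$ to the error. In that case

$$|H\triangle M|\le 2^n\,\mathrm{error}(H).\tag{1}$$

**Theorem 2.** *If the HMM Learning Problem for $p(n)=n^2$ has a randomized polynomial time algorithm, then* NP = RP.

This implies Theorem 1. Indeed, deciding whether an integer has a divisor in a given interval is in NP. So if NP = RP, binary search factors every integer in randomized polynomial time.

We prepare the proof with two lemmas, one for each direction of the reduction. Let $G$, $X$ and $m$ be as in Section 2. Let $n\ge |X|/2$ be an integer, put

$$r=\lceil 4\log_2(2n)\rceil,\qquad T=n-3r,\qquad \mu=0^{r-1}1,$$

and suppose that $T\ge1$. Name the points of $X$ by distinct words of length $r$. Let $\mathcal D$ be the distribution of the word

$$x\,u\,\mu\,y\in\Sigma^n,$$

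where $x\in X$, then $y\in S_x$, and then $u\in\Sigma^T$ are chosen uniformly. Let $K$ be its support. Every word of $K$ has probability at least $2^{-2r-T}\ge 2^{-n}$. Note that we can sample from $\mathcal D$ without knowing a colouring.

**Lemma 2.** *There is an HMM $M$ with $(m+\chi(G))T+3r|X|$ states, all of whose runs have length $n$, such that $\mathcal D_M=\mathcal D$.*

*Proof.* Fix partitions as in Lemma 1(a). The model consists of three kinds of chains:

- for each $x\in X$, an opening chain of $r$ states that outputs $x$;
- for each block $B$, a chain of $T$ states that each output a fair bit;
- for each $y\in X$, a closing chain of $2r$ states that outputs $\mu y$ and stops.

Start in a uniformly chosen opening chain. From the chain of $x$, go to each block $B$ in the partition of $S_x$ with probability $|B|/|S_x|$. From the chain of $B$, go to the closing chain of a uniform $y\in B$. Given $x$, the point $y$ is then uniform in $S_x$. □

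**Lemma 3.** *Given $G$, $n$ and an HMM $H$ with $s$ states such that $|H\triangle K|\le 2^{n-4r}$, one can find in polynomial time, with probability at least $1/2$, a proper colouring of $G$ with at most $s/T-m$ colours.*

*Proof.* Call positions $r+1,\dots,r+T$ the *middle* of a word. For all $x\in X$ and $1\le i\le T$, draw independent uniform words $u_{x,i}\in\Sigma^T$, and put $w_{x,i}=x\,u_{x,i}\,\mu\,x\in K$.

For $i\ge j$, define the *splice* of $w_{x,i}$ with $w_{y,j}$ as follows. Take the first $r+i$ symbols of $w_{x,i}$, append the symbols of $w_{y,j}$ after position $r+j$, and truncate to length $n$. Before truncation, this word consists of $x$, then $T+i-j$ independent fair bits, then $\mu y$. In particular, $w_{x,i}$ is its own splice with itself.

For a fixed splice, each of the following two events has probability at most $2^{-r}$.

1. *The splice lies in $H\triangle K$.* Its middle is uniform in $\Sigma^T$, and the words of $H\triangle K$ have at most $2^{n-4r}=2^{T-r}$ different middles.
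2. *The splice has $i>j$ and lies in $K$.* For this, the $r$ symbols after its middle must spell $\mu$. If $i-j<r$, the last of them is $0$, so they do not. If $i-j\ge r$, they are all fair bits.

There are at most $(|X|T)^2\le4n^4$ splices, and $2^r\ge16n^4$. So with probability at least $1/2$, neither event occurs for any splice. Assume this from now on.

Each $w_{x,i}$ then lies in $H$. Compute a path for it, and let $q(x,i)$ be the state of this path at position $r+i$. Suppose that $q(x,i)=q(y,j)$ with $i\ge j$. Joining the two paths shows that the splice lies in $H$, and hence in $K$. Therefore $i=j$ and $y\in S_x$. By symmetry, $x\in S_y$ as well.

It follows that the $T$ sets $\{q(x,i):x\in X\}$ are pairwise disjoint. Choose the $i$ for which this set is smallest, so that it has at most $s/T$ elements. By Lemma 1(b), the map $x\mapsto q(x,i)$ gives each of the $m$ new points a state of its own, and it gives adjacent vertices different states. Its restriction to $V$ is the required colouring. □

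*Proof of Theorem 2.* We use the learner to decide whether a graph $G_0$ is 3-colourable. By adding isolated vertices, we may assume that $G_0$ has an isolated vertex and that its number of vertices $t$ is large. Let $G$ consist of $2t$ copies of $G_0$, with all edges between different copies. Then $\chi(G)\le6t$ if $G_0$ is 3-colourable, and $\chi(G)\ge8t$ otherwise.

Every vertex of $G$ has a non-neighbour, and nonadjacent vertices lie in the same copy, so $|V|\le m\le8t^3$. Put $n=m+7t$. Then $|X|\le2n$. Since $r=O(\log t)$ and $t$ is large, we also have $6r<t$. Hence $T\ge 1$, and

$$(m+6t)T+3r|X|\le(n-t)n+6rn<n^2,\tag{2}$$

$$(m+8t)T=(n+t)(n-3r)\ge n^2+tn-6rn>n^2.\tag{3}$$

Run the learner on samples from $\mathcal D$ with $\varepsilon=2^{-4r}$ and $\delta=1/4$, stopping it if it exceeds its time bound. This takes time polynomial in $t$, because $1/\varepsilon=O(n^{16})$. Apply the procedure of Lemma 3 to its output. Accept if and only if the result is a proper colouring of $G$ with fewer than $8t$ colours.

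If $G_0$ is not 3-colourable, we never accept. If it is, then by Lemma 2 and (2), $\mathcal D$ is the distribution of a target with fewer than $n^2$ states. Adding unreachable states makes the number exactly $n^2$. By (1), with probability at least $3/4$ the learner returns an $H$ with at most $n^2$ states and $|H\triangle K|\le2^{n-4r}$. By (3) we have $n^2/T-m<8t$, so Lemma 3 leads to acceptance with overall probability at least $3/8$.

Sampling $\mathcal D$ with polynomially many fair coins changes this probability by an exponentially small amount, and two independent trials raise it above $1/2$. Thus 3-colourability is in RP, and NP = RP. □

This completes the proof of Theorem 1. We have used the bound on the number of states of $H$, which is part of the problem. The argument in [14] does not use that bound: granted its premise about automata, it excludes every class of hypotheses whose membership can be tested in polynomial time. That implication also has a short proof, with neither a Chernoff bound nor path counting. The model simply outputs the label after the example, as in the noisy parity constructions of [7,10].

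**Proposition 1.** *Suppose that for every polynomial $p$ the HMM Learning Problem is solvable in polynomial time when $H$ may be any polynomially evaluatable subset of $\Sigma^n$. Then deterministic finite automata of polynomial size are efficiently pac-learnable under the uniform distribution, with polynomially evaluatable hypotheses.*

*Proof.* Let $A$ be an automaton with $s$ states, and let $A(w)\in\Sigma$ indicate whether it accepts $w$. Let $M$ output a uniform $w\in\Sigma^n$ followed by $A(w)$. It suffices to store the position, the current bit and the current state of $A$, and to add two final states for the label. This takes $2ns+2$ states, which we pad to $p(n+1)$ for a suitable polynomial $p$.

Uniform labelled examples for $A$ are exactly samples from $\mathcal D_M$. Learn $H$ from them, and predict that $A$ accepts $w$ if and only if $w1\in H$. A wrong prediction means that $w1\in H\triangle M$. By (1) for length $n+1$, this happens for at most a fraction $2\,\mathrm{error}(H)$ of all $w\in\Sigma^n$. □

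So hardness for unrestricted hypotheses follows from the premise used in [14]. By [3], it also follows from the assumption made there on local pseudorandom generators with polynomial stretch. We do not claim to derive this variant from the hardness of factoring alone, and Theorems 1 and 2 do not depend on it.
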